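\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{Entropy of Random--Matrix Spectra: A Universal Logarithm for the Circular $\beta$--Ensembles and their Bulk Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every fixed $\beta>0$, we find the Shannon entropy of the levels of the circular $\beta$--ensemble in a long window that leaves out at least a fixed fraction of the circle. Up to a vanishing error, it is the sum of an explicit extensive term, one eighth of the logarithm of the chord length, and a constant. The constant depends only on $\beta$ and is not evaluated. The result includes the bulk limit Sine$_\beta$, and hence that of the three Gaussian ensembles. It proves, for these ensembles, the conformal law predicted for the mutual information of two complementary macroscopic arcs. We use log--concavity, positive correlations between level displacements, and a loop equation.
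\end{abstract}

\maketitle

Random--matrix theory describes an ensemble of Hamiltonians, while an experiment supplies one spectrum. In practice that spectrum is cut into consecutive stretches, which are treated as independent draws from the ensemble. Ergodicity justifies this for the mean of any one observable. It does not say how far from independent the stretches are when all observables are admitted together. That distance is an entropy. If $S(\ell)$ is the Shannon entropy of the levels in a window of length $\ell$, then $m$ adjacent windows have relative entropy $mS(\ell)-S(m\ell)$ with respect to $m$ independent ones. The question is thus about the non--extensive part of $S$.

Building on Pandey~\cite{pan}, Pluha\v r and Weidenm\"uller~\cite{pw} showed by supersymmetry that in the unitary case the autocorrelation function of a real observable decays at least as the inverse square of the energy separation. For general Dyson index $\beta$, the bulk process is now known to be mixing and tail trivial~\cite{dm,as}, and the leading asymptotics of its pair correlation is known~\cite{ass}. These results do not control $S(\ell)$, which involves correlations of all orders. A prediction for $S$ comes from quantum critical chains. Alcaraz and Rajabpour~\cite{ar} conjectured a conformal law for the Shannon mutual information, and St\'ephan~\cite{ste} derived it for Luttinger liquids by boundary conformal field theory. In that case the non--extensive part of $S$ should be $\frac18\log\ell+O(1)$. Related field--theoretic calculations appear in Ref.~\cite{krv}. The derivation replaces the particles by a Gaussian field. This step needs justification, since an entropy counts every microscopic detail; for the Ising chain, numerical work contradicts the conjectured coefficient~\cite{ste}. In this Letter we prove the prediction for the circular ensemble at every $\beta>0$, and we sharpen $O(1)$ to a constant. The level density of this ensemble is the square of Sutherland's ground--state wave function~\cite{sut}, an interacting Luttinger liquid unless $\beta=2$. We know of no published proof for these ensembles at any $\beta$.

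The main step shows that a block of levels informs us about distant levels only through a few local averages. The difficulty lies at the ends of the block, where the interaction is singular. There we use the fact that a certain Fisher information matrix has nonnegative entries. It can therefore be bounded by testing it on one smooth deformation of the spectrum. The local averages are nearly Gaussian, and the Gaussian problem is solved by a conformal map.

The ensemble consists of $N$ levels on the circle $\mathbb R/N\mathbb Z$ with density proportional to $e^{-\mathcal W}$, where
\begin{equation}
\mathcal W=\sum_{i<j}W(x_j-x_i),\qquad W(t)=-\beta\log|\sin(\pi t/N)| .
\end{equation}
As $N\to\infty$ it converges to the process Sine$_\beta$~\cite{ks}, the bulk limit of the Gaussian $\beta$--ensembles~\cite{vv}. We refer to this limit as $N=\infty$. We label the levels in increasing order, starting from one chosen uniformly at random, and put $x_{i+N}=x_i+N$. The spacings then form a stationary sequence of mean one (the Palm distribution). Let $H_N(n)$ be the differential entropy of the $n-1$ spacings between $n$ consecutive levels. Let $S_N(\ell)$ be the mean of $-\log j$, where $j(x_1,\dots,x_k)$ is the probability density for finding levels at $x_1<\dots<x_k$, and no others, in a fixed window of length $\ell$. We write $[x]=(N/\pi)\sin(\pi x/N)$ for the chord length, with $[x]=x$ for $N=\infty$. With $\psi=\Gamma'/\Gamma$, put
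\[
h_\beta=1-\tfrac\beta2-\log\Gamma(1+\tfrac\beta2)+\tfrac\beta2\,\psi(1+\tfrac\beta2).
\]

{\bf Theorem.} {\it Fix $\beta>0$ and $\delta>0$. There are constants $\kappa_\beta,\kappa'_\beta$, depending only on $\beta$, such that
\begin{align}
H_N(n)&=h_\beta n+\tfrac18\log[n]+\kappa_\beta+o(1),\label{thH}\\
S_N(\ell)&=h_\beta\ell+\tfrac18\log[\ell]+\kappa'_\beta+o(1)\label{thS}
\end{align}
as $n,\ell\to\infty$, uniformly in $N\le\infty$ subject to $n,\ell\le(1-\delta)N$. For $N=\infty$ the errors are $O(n^{-\gamma})$ and $O(\ell^{-\gamma})$ with an absolute $\gamma>0$. If $N\to\infty$ with $\delta\le\ell/N\le1-\delta$, the mutual information between the levels in an arc of length $\ell$ and those in its complement equals}
\begin{equation}
\tfrac14\log\Bigl(\frac N\pi\sin\frac{\pi\ell}N\Bigr)+2\kappa'_\beta+\tfrac12\log\frac{2e}\beta+o(1).\label{thI}
\end{equation}

For $N=\infty$ and fixed $m$, the relative entropy of the opening paragraph is therefore $(m-1)(\frac18\log\ell+\kappa'_\beta)-\frac18\log m+o(1)$. To leading order each cut costs $\frac18\log\ell$, in every symmetry class. The theorem has the following limits. (i) It concerns eigenvalues only, not eigenvectors or the dependence on an external field. (ii) Nothing is claimed uniformly in $\beta$, or for windows that nearly fill the circle. (iii) For the Gaussian ensembles it applies after the bulk limit has been taken.

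We begin the proof with four facts about a log--concave density $p$ on $\mathbb R^m$, whose entropy we denote by $h(p)$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend at most on $\beta$ and $\delta$, and $\|\cdot\|_s$ is the $L^s$ norm. We may assume $\delta\le1/5$.

(F1) Marginals of log--concave functions are log--concave~\cite{bl}. If $m=1$ and the standard deviation is $\sigma$, then $p\le1/\sigma$, and a deviation from the mean by more than $t\sigma$ has probability at most $e^{1-t}$~\cite{lv}.

(F2) We have $\Var\log p\le m$ and $\sup p\le e^{m-h(p)}$~\cite{fmw}. Hence any density $\tilde p\le p/(1-\epsilon)$ with $\epsilon\le1/2$ satisfies $|h(\tilde p)-h(p)|\lesssim\sqrt{m\epsilon}$. Indeed, $h(p)-h(\tilde p)=\int(\tilde p-p)\log p+\int\tilde p\log(\tilde p/p)$, while $\int(\tilde p-p)^2/p\le2\epsilon$. The same bound holds for two log--concave densities at total variation distance $\epsilon$, as one sees by taking for $\tilde p$ their normalized minimum.

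(F3) Two centered log--concave laws with unit covariance and Wasserstein distance $W_1$ have total variation distance $\lesssim\sqrt{mW_1}$~\cite{mm}. In particular, weak convergence of log--concave laws to a law with a density implies convergence in total variation, and by (F2) in entropy.

(F4) Let $Q$ be a positive definite quadratic form with dual form $Q^*$, and let $e^{Q/2}p$ be log--concave. Then $\Var(v\cdot y)\le Q^*(v)$~\cite{bl}, and $\int\tilde p\log(\tilde p/p)\le\frac12\int\tilde p\,Q^*(\nabla\log(\tilde p/p))$~\cite{bob}.

These facts apply because $W''(t)\ge\beta/t^2$ on $(0,N)$, so that the spacings are jointly log--concave. This property is well known; see, e.g., Ref.~\cite{joh}. By Dyson's integral~\cite{for}, the weight $\prod_{i<j}|2\sin(\pi(x_j-x_i)/N)|^\beta$ integrates over the spacings to $\mathcal Z=(N^N/N!)\,\Gamma(1+\beta N/2)/\Gamma(1+\beta/2)^N$. As in Ref.~\cite{sfmp}, Stirling's formula gives
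\begin{equation}
H_N(N)=(1-\beta\partial_\beta)\log\mathcal Z=h_\beta N-\tfrac12\log(2e/\beta)+O(1/N).\label{dyson}
\end{equation}
By stationarity the increments $e_n=H_N(n+1)-H_N(n)$ are nonincreasing, and $e_1\le1$. Hence $|H_N(n)|\lesssim n$. By (F2), the density $p_n$ of $n$ consecutive spacings is at most $e^{O(n)}$, uniformly in $N$. Every limit point of the spacing laws thus has densities. By the Palm inversion formula it is the spacing law of Sine$_\beta$. Now (F3) gives $H_N(n)\to H_\infty(n)$. The density $j(x_1,\dots,x_k)$ is the integral of $p_{k+1}$ over a first spacing larger than $x_1$ and a last spacing larger than $\ell-x_k$. It converges in $L^1$ and is at most $e^{O(k)}$ on a domain of volume $\ell^k/k!$. Therefore $S_N(\ell)\to S_\infty(\ell)$ as well. From now on $N$ is finite and all estimates are uniform in $N$.

The displacements $u_i=x_i-i$ are defined up to a common shift, and their differences have mean zero. Let $v$ have zero sum and be supported on the labels $1,\dots,m$. The convex event $x_m-x_1\le2m$ has probability at least $1/2$. Conditionally on it, (F1) and (F4) bound the variance of $v\cdot u$ by $4m|v|^2/\beta$. If $\sigma$ is the unconditional standard deviation, the conditional density is at most $2/\sigma$, so the conditional variance is at least $\sigma^2/48$. Thus $\sigma^2\lesssim m|v|^2$. In particular, the averages of $u$ over two nested blocks of comparable size differ by $O(1)$ in $L^2$. We telescope over dyadic blocks and use the tail bound (F1). With any chosen level labelled $0$ and placed at the origin, and with $\xi(x)=\max\{i:x_i\le x\}-x$, we obtain
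\begin{equation}
{\rm Prob}(|u_i|>t)\le\exp\Bigl(1-\frac{{\rm const}\cdot t}{\log(2+|i|)}\Bigr),\qquad \|\xi(x)\|_4\lesssim\log(2+|x|).\label{rig}
\end{equation}
The function $\xi$ is periodic, so $|x|$ may be read as the distance on the circle.

Next we record the loop equation, in the spirit of Refs.~\cite{jo,leb}. Under a deformation $x\mapsto x+\epsilon f(x)$ of the circle, the weight $e^{-\mathcal W}\prod dx_i$ has logarithmic derivative
\[
\mathcal Lf=(1-\tfrac\beta2)\sum_if'(x_i)+\tfrac\beta2\sum_{i,j}K_f(x_i,x_j),\qquad K_f(x,x')=(f(x)-f(x'))\frac\pi N\cot\frac{\pi(x-x')}N .
\]
Write $\sum_i\delta_{x_i}=dx+d\xi$ and integrate by parts. With $|\nabla|$ the Fourier multiplier $|k|$, this gives
\begin{equation}
\mathcal Lf=\pi\beta\int\xi\,|\nabla|f+\mathcal Rf,\qquad
\mathcal Rf=(\tfrac\beta2-1)\int\xi f''+\tfrac\beta2\iint\xi(x)\xi(x')\,\partial_x\partial_{x'}K_f .\label{loop}
\end{equation}
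For $2\le\rho\le N$ we claim that
\begin{equation}
|f^{(k)}(x)|\le\rho^{1/2}(\rho+|x|)^{-1/2-k}\ \ (0\le k\le3)\quad\Longrightarrow\quad\|\mathcal Rf\|_2\lesssim\rho^{-1}\log^2\rho .\label{rem}
\end{equation}
Suppose first that $f$ is supported in $|x|\le\rho$. Then $|\partial_x\partial_{x'}K_f|\lesssim\rho^{-1}(\rho+|x-x'|)^{-2}$, and this derivative vanishes unless $x$ or $x'$ lies in the support. The claim follows from (\ref{rig}). The general case follows by a dyadic partition of unity.

We come to the main step. Conditional entropies and informations are always taken given a nonempty list of displacements or averages of displacements. All displacements are then measured from one member of that list; the choice is immaterial. We write $u_J$ for the displacements with labels in $J$.

Let $J'\subset J$ be arcs of labels, and let $Z$ be a nonempty set of labels outside $J$. Suppose that $J\cup Z$ lies in an arc of length $L\le N$, with $L$ large. Suppose that the length of $J'$ and its distance from $Z$ are at least $\Lambda$. Suppose also that each end of $J'$ either is an end of $J$ or has distance at least $\Lambda$ from the complement of $J$. Remove a {\it margin} of length $r$ from each end of $J'$, and cut the remaining {\it core} into cells of length $w$, where $\sqrt L\le w\le r\le\Lambda/100$. Let $V$ be the list of averages of $u$ over the cells. We show that the conditional mutual information obeys
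\begin{equation}
I(u_Z;u_{J'}\mid V,u_{J\setminus J'})\lesssim\Bigl(\frac r\Lambda+\frac wr\Bigr)\log^8L .\label{main}
\end{equation}

Fix the shift by setting one cell average to zero. Let $R=\log^3L$, and let $\Omega$ be the convex event that $|u_i|\le R$ on $J\cup Z$. By (\ref{rig}), its complement has probability $O(L^{-10})$. The left side of (\ref{main}) is a combination of four entropies of log--concave vectors of dimension at most $L$. By (F2), conditioning on $\Omega$ changes it by $O(L^{-4})$. We mark the conditioned law by a tilde and note that $\tilde\E\le2\E$ on nonnegative functions. Let $y$ and $z$ be the positions of the levels in $J$ and $Z$. For $j\in J'$ put
\begin{equation}
G_j=\partial_{y_j}\log\tilde p(z|y)=\E(\Phi_j|z,y)-\tilde\E(\Phi_j|y),\qquad\Phi_j=\sum_{i\notin J}W'(x_i-y_j).
\end{equation}
In the derivative, the box that confines $z$ is held fixed. The formula also holds when $j$ is an end of $J$. There the weight vanishes like $t^\beta$ at a collision, and $t^{\beta-1}$ is integrable.

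On $\Omega$, the function $\mathcal W-Q/2$ is convex, where $Q(v)=\beta\sum_{j<k}(v_j-v_k)^2/(k-j+2R)^2$ and $j,k$ run over $J'$. By (F1), $e^{Q/2}\tilde p(y)$ is log--concave. Once $V$ and $u_{J\setminus J'}$ are given, $y$ varies parallel to the space $\mathcal V$ of vectors on $J'$ with zero cell averages. We apply (F4) to the laws of $y$ with and without knowledge of $z$, and then average. This standard way of bounding an information by a Fisher information (see Ref.~\cite{alpc}) yields
\begin{equation}
\tilde I\le\tfrac12\tilde\E\,Q^*(G),\qquad Q^*(G)=\sup_{v\in\mathcal V}\frac{(G\cdot v)^2}{Q(v)}=\sum_{j,k}Q^*_{jk}G_jG_k .
\end{equation}
The terms of $Q$ inside a block of $m$ labels sum to at least $\beta m(m+2R)^{-2}\sum(v_j-\bar v)^2$, where $\bar v$ is the block average. Applied to the cells, this gives $\sum_{\rm core}v_j^2\lesssim wQ(v)$ on $\mathcal V$. It also shows that passing from a block to one of its halves changes the average by $O((1+R/m)Q(v)^{1/2})$. Telescoping gives $|v_j-v_k|\lesssim RQ(v)^{1/2}$ for all $j,k$. Hence $v_j^2\lesssim R^2Q(v)$ on $\mathcal V$, and $|Q^*_{jk}|\lesssim R^2$. Splitting $G$ among the core and the two margins $E$, we find
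\begin{equation}
\tilde I\lesssim w\sum_{j\in{\rm core}}\tilde\E G_j^2+R^2\sum_E\sum_{j,k\in E}|\tilde\E G_jG_k| .\label{split}
\end{equation}

Let $j$ have distance $t_j\ge r$ from the complement of $J$, and place $y_j$ at the origin. Up to a function of $y$, $\Phi_j$ equals $-\int W''\xi$, taken over the arc not covered by the levels of $J$. On $\Omega$ this arc lies in $|x|\ge t_j/2$. By (\ref{rig}), $\tilde\E G_j^2\lesssim t_j^{-2}\log^2L$. The first term of (\ref{split}) is therefore $O((w/r)\log^2L)$. For a margin that is not at an end of $J$, the inner sum in (\ref{split}) is $O((r/\Lambda)^2\log^2L)$.

For a margin at an end of $J$ we use positivity. Given $y$, the other levels range over a set closed under coordinatewise maxima and minima, and $\partial_i\partial_k\mathcal W=-W''\le0$ for $i\ne k$. Their law is thus multivariate totally positive of order two. This property survives marginalization and restriction to a box. It implies that conditional expectations of increasing functions are increasing, and that increasing functions are positively correlated~\cite{kr}. Since $W$ is convex, $\Phi_j$ increases in each $x_i$. Hence $G_j$ increases in $z$, and $\tilde\E(G_jG_k|y)\ge0$. For any $f\ge0$ with $f(y_j)\ge1/2$ on $E$, it follows that
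\begin{equation}
\sum_{j,k\in E}|\tilde\E G_jG_k|\le4\,\tilde\E\Bigl(\sum_{j\in J'}f(y_j)G_j\Bigr)^2 .\label{fkg}
\end{equation}
No square integrability need be assumed here. If $g_1,g_2$ are increasing and integrable, and $\hat g_1$ is $g_1$ clipped to a bounded interval, then $\Var\hat g_1\le{\rm Cov}(\hat g_1,g_1+g_2)$. Thus $\Var g_1\le\Var(g_1+g_2)$.

By reflection it suffices to treat the right end of $J$, whose last level we place at the origin. We choose $f$ so that $|\nabla|f$ is concentrated where the levels are known. Let $\vartheta$ be a smooth probability density supported in $(3,4)$. Let $\chi\ge0$ be smooth, equal to $1$ below $1/4$ and to $0$ above $1/2$. Put
\[
f_0(x)=\int\vartheta(t)\,(x/r+t)_+^{-1/2}dt,\qquad f(x)=f_0(x)\chi(x/\Lambda).
\]
Then $f$ is supported in $[-4r,\Lambda/2]$, and $f\ge1/2$ on $[-2r,0]$. Up to a constant factor it satisfies (\ref{rem}) with $\rho=r$. On $\Omega$ it is admissible in (\ref{fkg}), and it vanishes near the levels of $Z$ and of $J\setminus J'$.

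The function $f_0$ is the real part of $\int\vartheta(t)(x/r+t+i0)^{-1/2}dt$, which extends analytically to the upper half--plane. Thus $|\nabla|f_0$ is the derivative of the imaginary part. It vanishes for $x\ge-3r$ and is $O(r^{1/2}|x|^{-3/2})$ for $x\le-8r$. By scaling, $|\nabla|(f_0-f)=O(r^{1/2}\Lambda^{-3/2})$. For $|x|>\Lambda$ we have $|\nabla|f=O(x^{-2}\int f)$. Together these bounds give, on the real line,
\begin{equation}
\bigl||\nabla|f(x)\bigr|\lesssim\sqrt{r\Lambda}\,(\Lambda+|x|)^{-2}\qquad\text{for }x\notin[-\Lambda/2,0].\label{tail}
\end{equation}
On the circle, $|\nabla|f$ is the periodization of this function. The first integral in (\ref{loop}) may therefore be taken over the line.

Now deform all levels by $f$ in the integral that defines the joint density of $(z,y)$. Since $z$ does not move, $\sum_jf(y_j)G_j$ equals $\E(\mathcal Lf|z,y)$ up to a function of $y$. On $\Omega$, the part of $\int\xi|\nabla|f$ that comes from $[-\Lambda/2,0]$ is also a function of $y$. As the $G_j$ are centered given $y$, such terms can be dropped in bounding the second moment. By (\ref{rig}), (\ref{rem}) and (\ref{tail}), the right side of (\ref{fkg}) is $\lesssim(r/\Lambda)\log^2L+r^{-2}\log^4L$. Inserting this in (\ref{split}) proves (\ref{main}).

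We next show that the cell averages are Gaussian in the sense of entropy. For a list $V$ of displacements or averages over disjoint sets, let $h(V)$ be the entropy of the differences between its members and any one of them. Let $g$ be the centered Gaussian field on the circle, defined up to a constant, with covariance kernel $\mathcal C(x)=-(\pi^2\beta)^{-1}\log|\sin(\pi x/N)|$. Let $Y_0,\dots,Y_m$ be disjoint arcs of length at least $qL$ inside an arc of length $L\le N$, so that $m\le1/q$. Let $V$ and $V^G$ list the averages of $u$ and of $g$ over these arcs. We claim that, for an absolute constant $k_1$,
\begin{equation}
|h(V)-h(V^G)|\lesssim q^{-k_1}L^{-1/50}\label{gauss}
\end{equation}
whenever the right side is small. The qualitative central limit theorem behind (\ref{gauss}) is known~\cite{leb}. We obtain a rate by Stein's method, used for $\beta$--ensembles in Ref.~\cite{llw}.

Pin a level with label in the arc at the origin. For $1\le\mu\le m$ let $\phi_\mu=1_{Y_\mu}/|Y_\mu|-1_{Y_0}/|Y_0|$, and let $V_\mu$ be the corresponding difference of averages. The Gaussian covariance is $\Sigma_{\mu\nu}=\int\phi_\mu\,\mathcal C*\phi_\nu$. Its entries are $O(\log(2/q))$. Its eigenvalues are $\gtrsim q$, because testing against a bump function in $Y_\mu$ gives $t\cdot\Sigma t\gtrsim t_\mu^2$.

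Let $\tilde\phi_\mu$ be $\phi_\mu$ smoothed on the scale $L^{9/10}$, and put $f_\mu=\mathcal C*\tilde\phi_\mu$. Then $\pi\beta|\nabla|f_\mu=\tilde\phi_\mu$ and $\int|\tilde\phi_\mu-\phi_\mu|\lesssim q^{-1}L^{-1/10}$. Moreover $|f_\mu'|\lesssim L^{-9/10}$, and $L^{-3/10}f_\mu$ satisfies (\ref{rem}) with $\rho=L$ up to a constant factor. Summation by parts gives
\[
\int_{x_k}^{x_l}\xi=-\sum_{k<i\le l}u_i-\tfrac12(l-k)-\tfrac12(u_l^2-u_k^2).
\]
With (\ref{rig}) and (\ref{loop}), this shows that $\|\mathcal Lf_\mu+V_\mu\|_2\lesssim\epsilon$, where $\epsilon=q^{-1}L^{-1/10}\log^2L$. Likewise, $\Gamma_{\mu\nu}=\sum_if_\mu(x_i)\partial V_\nu/\partial x_i$ satisfies $\|\Gamma_{\mu\nu}-\Sigma_{\mu\nu}\|_2\lesssim\epsilon$. The deformation $f_\mu-f_\mu(0)$ respects the pinning. For a smooth function $\Psi$ of $(V_1,\dots,V_m)$ it yields $\E[(\mathcal Lf_\mu-f_\mu'(0))\Psi]+\sum_\nu\E[\Gamma_{\mu\nu}\partial_\nu\Psi]=0$. Therefore
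\begin{equation}
\Bigl|\E V_\mu\Psi-\sum_\nu\Sigma_{\mu\nu}\E\partial_\nu\Psi\Bigr|\lesssim\epsilon\Bigl(\|\Psi\|_2+\sum_\nu\|\partial_\nu\Psi\|_2\Bigr).\label{stein}
\end{equation}
Linear $\Psi$ shows that the covariance of the $V_\mu$ is $\Sigma+O(q^{-O(1)}\epsilon)$. For a $1$--Lipschitz test function, the Stein equation of the standard Gaussian law has a solution whose first and second derivatives are bounded by one~\cite{cm}. Taking its first derivatives for $\Psi$, we see that the standardized vector is within $O(q^{-O(1)}\epsilon)$ of the standard Gaussian in $W_1$. Now (F3) and (F2) give (\ref{gauss}).

We combine these estimates. Divide the labels into four consecutive arcs $A,B,C,D$ of integer lengths $a,b,c,d\ge\delta L$, with $a+b+c\le L\le N$. Define
\[
\eta=\frac{[a][c]}{[a+b][b+c]},\qquad \mathcal F(\eta)={}_2F_1(\tfrac12,\tfrac12;1;\eta),\qquad\tau=\pi\frac{\mathcal F(1-\eta)}{\mathcal F(\eta)},
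\]
and $\mathcal J(\eta)=-\frac12\log\mathcal F(\eta)-\frac18\log(1-\eta)$. Let $s_A$ denote the spacings within $A$. We show that, up to errors $O(L^{-\gamma})$,
\begin{align}
I(u_A;u_C|u_B)&=-\tfrac18\log(1-\eta),\label{Ia}\\
I(u_A;u_C|u_B,u_D)&=\mathcal J(\eta)\qquad\text{if }L=N,\label{Ib}\\
I(s_A;s_C)&=\mathcal J(\eta),\label{Ic}\\
h(u_A)+h(u_C)-h(u_{A\cup C})&=\mathcal J(\eta)-\tfrac12\log(2e\tau/\pi\beta).\label{Id}
\end{align}

First we evaluate these quantities for $g$. This field is the boundary value of the free field in the disc with action $(\pi\beta/2)\int|\nabla g|^2$ and free boundary condition. The action is conformally invariant. The Schwarz--Christoffel map takes the disc to the rectangle $0<\theta<\pi$, $0<t<\tau$, with $A$ at the bottom, $C$ at the top and $B$ at $\theta=0$. Linear functionals of $g$ are represented by functions of finite action. Conditioning on an arc restricts us to functions that vanish on it. The functionals carried by $A$ span the orthogonal complement of the functions that vanish on $A$, or that are constant on $A$ when only differences are observed.

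By separation of variables, the spaces belonging to $A$ and $C$ have the orthogonal bases $\varphi_\omega(\theta)\cosh\omega(\tau-t)$ and $\varphi_\omega(\theta)\cosh\omega t$. With $k=1,2,\dots$, we have $\varphi_\omega=\sin\omega\theta$ and $\omega=k-\frac12$ in (\ref{Ia}); $\varphi_\omega=\sin\omega\theta$ and $\omega=k$ in (\ref{Ib}); and $\varphi_\omega=\cos\omega\theta$ and $\omega=k$ in (\ref{Ic}). Different frequencies are orthogonal. For equal frequencies, Green's formula gives the correlation $1/\cosh\omega\tau$. The information is thus $-\sum_\omega\log\tanh\omega\tau$. Jacobi's product formulas with nome $e^{-\tau}$ read
\[
\prod_k\tanh(k-\tfrac12)\tau=(\theta_4/\theta_3)^{1/2}=(1-\eta)^{1/8},\qquad
\prod_k\tanh k\tau=(\theta_3\theta_4)^{1/2}=e^{-\mathcal J(\eta)} .
\]
This gives the right sides of (\ref{Ia})--(\ref{Ic}). The quantity (\ref{Id}) is (\ref{Ic}) minus the entropy of the relative height of $A$ and $C$, given all differences within each arc. The remaining mode is the difference of the $\theta$--averages over top and bottom. It is represented by a multiple of $t$, is orthogonal to the other modes, and has variance $\tau/\pi^2\beta$. This gives the right side of (\ref{Id}).

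Now let $I$ be any of the four left sides. Replace $u_A$ and $u_C$ by cell averages $V_A,V_C$, with margins of relative length $2^{-M}$ and cells of relative length $2^{-2M}$. Call the result $I_M$. Replacing $u_C$ changes $I$ by at most the left side of (\ref{main}) with $J'=C$, $Z=A$ and $\Lambda=\delta L$, where $J$ is the union of $C$ and the given arcs. The same holds for $u_A$.

Next, for $M'\ge M$, replace each given arc by cell averages, with relative margins $2^{-2M'}$ and cells $2^{-3M'}$. For $B$ we use (\ref{main}) with $J=J'=B$ and $\Lambda=2^{-M}\delta L$. Here $Z$ consists of the cores of $A$ and $C$, together with $D$ if that arc is given. By the chain rule, this bounds the change in the conditional entropies of $V_A$, of $V_C$ and of the pair. The arc $D$ is treated in the same way. Finally we use (\ref{gauss}) to pass to the field $g$, and call the result $I^G_{M,M'}$. For a large absolute integer $k_0$, large $M$, and $L\ge2^{k_0M'}$, we have shown
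\begin{equation}
|I-I_M|\lesssim2^{-M}\log^8L,\qquad|I_M-I^G_{M,M'}|\lesssim2^{-M'}\log^8L .\label{chain}
\end{equation}

Choose the largest $M$ with $2^{k_0M}\le L$. Then $I=I^G_{M,M}+O(2^{-M/2})$. The Gaussian quantities do not change when $N$, $L$ and all arcs are dilated by a power of two. For $m'\ge m\ge M$ we may thus apply (\ref{chain}) to a dilated system in which $L$ is of order $2^{k_0(m'+1)}$. This gives
\[
|I^G_{m,m'}-I^G_{m,m'+1}|\lesssim2^{-m'/2},\qquad|I^G_{m,m}-I^G_{m+1,m+1}|\lesssim2^{-m/2}.
\]
Summing, we find $I^G_{M,M}=\lim_m\lim_{m'}I^G_{m,m'}+O(2^{-M/2})$. The cell averages span increasing spaces that exhaust the functionals on each arc. The iterated limit is therefore the value computed in the rectangle. This proves (\ref{Ia})--(\ref{Id}) with $\gamma=1/(2k_0)$.

We can now prove (\ref{thH}). Put $\tilde H(n)=H_N(n)-\frac18\log[n]$. Ptolemy's identity gives $1-\eta=[b][a+b+c]/([a+b][b+c])$. Hence (\ref{Ia}) says that
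\begin{equation}
\tilde H(a+b)+\tilde H(b+c)-\tilde H(b)-\tilde H(a+b+c)=O(L^{-\gamma}).\label{add}
\end{equation}
Let $t$ be large with $3t\le(1-\delta)N$, and let $x\le x+k$ be integers in $[t,3t]$. Use (\ref{add}) with $b=\lfloor t/3\rfloor$ and $c=x-2b$, once for $a=b$ and once for $a=b+k$. Subtraction gives $\tilde H(x+k)-\tilde H(x)=\tilde H(2b+k)-\tilde H(2b)+O(t^{-\gamma})$. All second differences of $\tilde H$ within $[t,3t]$, of any step, are therefore $O(t^{-\gamma})$.

Subtract the affine function that agrees with $\tilde H$ at the first and last integer of this interval. Let $\mu$ be the largest absolute deviation. Take the second difference that is centered where $\mu$ is attained and reaches the nearer end. It shows that $2\mu\le\mu+O(t^{-\gamma})$. So $\tilde H$ is affine on $[t,3t]$ up to $O(t^{-\gamma})$. The intervals for $t$ and $t/2$ overlap on a length $t/2$. Their slopes thus differ by $O(t^{-1-\gamma})$, and their intercepts by $O(t^{-\gamma})$. Summing downward from $t=(1-\delta)N/3$, we obtain numbers $\alpha_N,\kappa_N$ such that
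\begin{equation}
H_N(n)=\alpha_Nn+\tfrac18\log[n]+\kappa_N+O(n^{-\gamma})\label{aff}
\end{equation}
for all large $n\le(1-\delta)N$.

To find the slope, take $a,b,c,d=N/4+O(1)$. Then $\eta=\frac12$ and $\tau=\pi$ up to $O(1/N)$. The left side of (\ref{Ib}) is $H_N(N-a)+H_N(N-c)-h(u_{B\cup D})-H_N(N)$. We eliminate $h(u_{B\cup D})$ by applying (\ref{Id}) to the pair $B,D$, and insert (\ref{aff}). The terms $\mathcal J$, the chord lengths and $\kappa_N$ all cancel, leaving
\[
H_N(N)=\alpha_NN-\tfrac12\log(2e/\beta)+O(N^{-\gamma}).
\]
The constant is the one found independently in (\ref{dyson}). Hence $\alpha_N=h_\beta+O(N^{-1-\gamma})$, and we may replace $\alpha_N$ by $h_\beta$ in (\ref{aff}). For fixed $n$, $H_N(n)$ converges as $N\to\infty$. Thus $\kappa_N$ is bounded, and its upper and lower limits differ by $O(n^{-\gamma})$ for every large $n$. So $\kappa_N$ converges to some $\kappa_\beta$. This proves (\ref{thH}), including the rate for $N=\infty$.

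We turn to windows of fixed length, in which the number of levels fluctuates. Let $P$ be the rotation--invariant law and $P^0$ the law with a level pinned at $0$. As before, $\E$ refers to $P^0$. Let $\lambda_n$ be the density of $P^0$ with respect to $P$ when only the last $n\le N-1$ levels before $0$ are observed. Let $\lambda(\ell)$ be that density when only the window $[-\ell,0)$ is observed.

We have $\lambda_n=p_n/(p_{n-1}\Pi)$. Here $\Pi$ is the conditional probability, given the earlier spacings, that the last spacing exceeds its observed value. Under $P^0$, $\Pi$ is uniform on $[0,1]$. The function $\lambda(\ell)$ is the conditional intensity of the point process. The likelihood formula~\cite{dvj} expresses $\log j$ as the sum of the logarithms of that intensity at the levels, minus its integral over the window. Taking means, and using (F2) for the norm, we get
\begin{equation}
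\E\log\lambda_n=1-e_n,\qquad\|\log\lambda_n\|_2\lesssim n,\qquad S_N(\ell)=\int_0^\ell\bigl(1-\E\log\lambda(t)\bigr)dt .
\end{equation}

Let $k$ be the number of levels in $[-\ell,0)$, and put $n_\pm=\lfloor\ell\pm\sqrt\ell\rfloor$. The event $k<n_+$ can be decided from the window and also from the last $n_+$ levels. On this event the latter determine the former. The log--sum inequality gives $\E[\log\lambda(\ell);k<n_+]\le\E[\log\lambda_{n_+};k<n_+]$. In the same way, for $n_+\le m\le N-2$,
\[
\E[\log\lambda(\ell);k=m]\le\E[\log\lambda_{m+1};k=m]\lesssim m\,P^0(k=m)^{1/2}.
\]
The final bound also holds for $m=N-1$. In that case $\lambda(\ell)$ is the value at $t=0$ of $\prod_i|\sin(\pi(t-x_i)/N)|^\beta$, divided by its integral over $0<t<N-\ell$. Since $N-\ell\ge\delta N$, this ratio is at most $e^{O(N)}$.

Conversely, on the event $k\ge n_-$ the window determines the last $n_-$ levels. Hence $\E[\log\lambda(\ell);k\ge n_-]\ge\E[\log\lambda_{n_-};k\ge n_-]$. The complementary event contributes at least $\epsilon\log\epsilon$, where now $\epsilon=P^0(k<n_-)$. By (\ref{rig}), all exceptional contributions sum to $O(\ell^{-2})$. For almost every large $\ell\le(1-\delta)N$ we conclude that
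\begin{equation}
e_{n_+}-O(\ell^{-2})\le S_N'(\ell)\le e_{n_-}+O(\ell^{-2}).
\end{equation}

Extend $H_N$ to real arguments by linear interpolation. Its derivative also lies between $e_{n_+}$ and $e_{n_-}$. Concavity and (\ref{aff}), used with a smaller $\delta$, give $e_n=h_\beta+O(1/n)$ in this range. Since $e_n$ is monotone, the integral of $e_{n_-}-e_{n_+}$ over $t\le\ell\le\min(2t,(1-\delta)N)$ is $O(t^{-1/2})$. Therefore $S_N-H_N$ varies by $O(\ell_0^{-1/2})$ on $[\ell_0,(1-\delta)N]$. At fixed $\ell_0$ it converges as $N\to\infty$. It follows that $S_N(\ell)-H_N(\ell)$ tends to a constant as $\ell\to\infty$, uniformly in $N$, with error $O(\ell^{-1/2})$ for $N=\infty$. This proves (\ref{thS}).

On the whole circle, $j$ coincides with the joint density of the spacings. The mutual information of complementary arcs is thus $S_N(\ell)+S_N(N-\ell)-H_N(N)$. Equations (\ref{thS}) and (\ref{dyson}) give (\ref{thI}), and the proof is complete.

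Equation (\ref{Ic}) leads back to the autocorrelation functions of Ref.~\cite{pw}. Take $N=\infty$ and two blocks of $n$ levels whose centers are $x$ labels apart, so that $\eta=(n/x)^2$. Let $F_1$ and $F_2$ be arbitrary functions of the spacings in the two blocks, each bounded by one. As $n\to\infty$ with $x/n>1$ fixed, Pinsker's inequality gives
\[
|{\rm Cov}(F_1,F_2)|\le\sqrt{2\mathcal J(\eta)}+o(1),\qquad\sqrt{2\mathcal J(\eta)}=\tfrac18(n/x)^2+O((n/x)^4),
\]
where the expansion refers to small $n/x$. In this regime an inverse--square bound holds for all bounded observables of the spacings at once, with a constant independent of $\beta$.

In summary, for the circular $\beta$--ensembles and their bulk limit we have expanded the entropy of a long window down to the constant term, provided the window omits a fixed fraction of the circle. The logarithmic term is that of the free boson for every $\beta>0$. It measures how far one long spectrum is from a collection of independent short ones. The values of $\kappa_\beta$ and $\kappa'_\beta$ remain open.

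\end{document}
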